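# Sharp Complexity Thresholds for Nonconvex Rank-one Generalized Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yalcin, Lavaei and Sojoudi introduced a complexity metric $\mathbb D_\alpha$ for rank-one generalized matrix completion. For a distinguished parameter $\alpha^*$, they proved that $\mathbb D_{\alpha^*}\le\delta n/\alpha^*$ excludes spurious second-order critical points for some unspecified $\delta>1/4$. We give an explicit $\delta$ in every dimension $n\ge5$ and show that the optimal value is $\frac14+\frac1{2n^2}+O(n^{-3})$. We then prove that $\delta$ can be made independent of $n$ for incoherent ground truths without zero entries, once two obstructions are excluded: a nearly vanishing off-diagonal weight and an excessively heavy row. The admissible row weight is sharp. Finally, we determine the threshold asymptotically for every $\alpha$. Its relative distance from the minimum complexity is asymptotically largest at $\alpha=n/(n+2)$, where it equals $(1+o(1))/(3n)$.

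## 1 Introduction

A low-rank matrix is often recovered by factoring the unknown and applying local search to a least-squares loss. This paper concerns the rank-one *generalized matrix completion* problem

$$\min_{u\in\mathbb R^n}\ \sum_{i,j\in[n]}C_{ij}(u_iu_j-u_i^*u_j^*)^2,\tag{1.1}$$

where $C$ is symmetric and nonnegative. Instances are normalized by $\|C\|_1=\|u^*\|_1=1$, in entrywise norms. A point $u$ is *spurious* if $uu^T\ne u^*(u^*)^T$. A spurious point with zero gradient and positive semidefinite Hessian is a *spurious second-order critical point* (SSCP).

Let $\mathcal D$ be the set of instances with a spurious global minimizer. Zhang, Yalcin, Lavaei and Sojoudi [10] measure the difficulty of an instance by its inverse distance to $\mathcal D$:

$$\mathbb D_\alpha(C,u^*):=\Big[\inf_{(\tilde C,\tilde u^*)\in\mathcal D}\alpha\|C-\tilde C\|_1+(1-\alpha)\|u^*-\tilde u^*\|_1\Big]^{-1}.$$

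They single out the parameters

$$\alpha^*:=\frac{n^2-5n+4}{n^2-3n-2},\qquad \alpha^\diamond:=\frac n{n+2}.$$

Write $\mathbb D_\alpha^{min}$ for the minimum of the metric over all instances. One has $\mathbb D^{min}_{\alpha^*}=n/(4\alpha^*)$, and the main guarantee of [10] reads as follows.

**Theorem 1.1** ([10, Theorem 4.1]). *For each $n\ge5$ there is $\delta>1/4$ such that no instance with $\mathbb D_{\alpha^*}\le\delta n/\alpha^*$ has an SSCP.*

The analogue for $\alpha^\diamond$ is [10, Theorem 4.2]. The discussion in [10] describes $\delta$ as an absolute constant, but the proof uses compactness in a fixed dimension and gives no value. The best choice of $\alpha$ is also left open there. This leads to the question:

> *How large can the complexity become before spurious solutions appear, and when is the answer independent of the dimension?*

To answer it, we study

$$\mathbb D_\alpha^{sp}:=\inf\{\mathbb D_\alpha(C,u^*):\text{ the instance has an SSCP}\},\qquad \delta_n:=\frac{\alpha^*}{n}\,\mathbb D^{sp}_{\alpha^*}.$$

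Thus $\delta_n$ is the supremum of the constants for which Theorem 1.1 holds. Our results are the following.

1. Theorem 1.1 holds with $\delta=\frac14+\frac1{108n^2}$ for all $n\ge5$, and the optimal constant is
$$\delta_n=\frac14+\frac1{2n^2}+O(n^{-3}).$$
In particular, no absolute constant works (Theorem 4.1).
2. A constant $\delta>1/4$ independent of $n$ does work if $u^*$ is incoherent without zero entries, the off-diagonal weights are bounded below, and no row is too heavy. The row condition has a sharp constant (Theorem 4.2).
3. We compute $\mathbb D_\alpha^{sp}/\mathbb D_\alpha^{min}$ up to $o(1/n)$, uniformly in $\alpha\in(0,1]$. To this accuracy its maximum is $1+\frac1{3n}$, attained at $\alpha^\diamond$ (Theorem 4.3).
4. The strengthening of Theorem 1.1 conjectured in [10] is false (Corollary 4.1), and so is Conjecture 1 of that paper (Remark 3.1).

All our counterexamples have spurious local minima. The results therefore also hold if $\mathbb D^{sp}_\alpha$ is defined through spurious local minima.

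### 1.1 Related works

The closest work is [10], from which we use the description of the closure of $\mathcal D$. We know of no later quantitative form of Theorem 1.1. The metric has a precursor in [8] and is analogous to Renegar's distance to ill-posedness [7].

For rank-one recovery, a restricted isometry property (RIP) with constant below $1/2$ excludes SSCPs, and this is sharp [9]. See [6] for recent extensions. In (1.1), this condition requires all weights to be within a factor less than $3$ of each other. McRae [5] weakens the upper isometry assumption but keeps a lower isometry, which fails as soon as one diagonal weight is zero. These results therefore do not cover the minimizers of $\mathbb D_{\alpha^*}$, whose diagonal weights all vanish. The matrix completion guarantee of [2] concerns random sampling and a regularized objective.

Three ingredients below have earlier counterparts. Positive rank-one completion is known to be benign on the positive orthant; see [4] for least squares and [1] for the $\ell_1$-loss. Inequality (B.1) is a one-sided form of Hopf's eigenvalue bound [11]. Missing entries are known to let minimizing sequences escape to infinity [3], and Lemma 3.4 turns such an escape into a finite local minimum.

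### 1.2 Notation

Throughout, $n\ge5$. We write $\mathbf 1$ and $J$ for the all-ones vector and matrix, $I$ for the identity, and $E_{11}$ for the first matrix unit. The entrywise product is $\circ$, the Euclidean norm is $\|\cdot\|$, and $t_+:=\max\{t,0\}$. For index sets, $v(S):=\sum_{i\in S}v_i$ and $W(A,B):=\sum_{i\in A,j\in B}w_{ij}$. A vector is *$\mu$-incoherent* if $\|v\|_\infty^2\le\mu\|v\|^2/n$. Asymptotic estimates are uniform in the indices, and $a=\Omega(b)$ means $b=O(a)$.

### 1.3 Organization

Section 2 gives a combinatorial formula for the metric. Section 3 gives criteria for the absence and presence of spurious solutions. Section 4 combines them into the main theorems, and Section 5 concludes. Longer proofs are in the appendices.

## 2 The complexity metric and basic properties

We rescale the data by setting

$$W:=n(n-1)C,\quad v_i:=n|u_i^*|,\quad \lambda:=\frac{(1-\alpha)(n-1)}{2\alpha},\quad \tau:=\frac{n(n-1)}{4\alpha\,\mathbb D_\alpha},\quad d:=n-1-\tau.\tag{2.1}$$

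Then $\sum_{i,j}w_{ij}=n(n-1)$ and $\sum_iv_i=n$. Up to scaling and sign changes of the variables, the objective is

$$g(u):=\sum_{i,j}w_{ij}(u_iu_j-v_iv_j)^2 .$$

The parameter $\lambda$ decreases in $\alpha$. It equals $(n-3)/(n-4)$ at $\alpha^*$ and $1-1/n$ at $\alpha^\diamond$.

For disjoint nonempty sets $A,B\subset[n]$, put $S:=A\cup B$ and $k:=|S|$, and define the *costs*

$$K(A,B):=\lambda v(S^c)+W(A,B),\qquad P(A,B):=\lambda v(S^c)+\tfrac12W(A,A)+\tfrac12W(B,B).$$

In $P$ we also allow $|A|=1$, $B=\emptyset$.

**Lemma 2.1.** *The number $\tau$ is the minimum of all costs $K(A,B)$ and $P(A,B)$.*

*Proof.* Consider the graph of positive weights of an instance, loops included, and let $S$ be the support of its ground truth. By [10, Theorem 2.3], the instance lies in $\overline{\mathcal D}$ exactly when the graph induced on $S$ is disconnected, or is bipartite, or some $i\notin S$ has no neighbor in $S$.

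If two vectors have unit $\ell_1$-norm and the second vanishes on a set, their distance is at least twice the mass of the first on that set. Hence, in units of $4\alpha/[n(n-1)]$, the distance to an instance of the first two kinds is at least some $K$ or $P$. For the third kind it is at least $\lambda v(S^c)+W(\{i\},S)\ge K(\{i\},S)$.

Conversely, fix a cost. Move the mass of $u^*$ from $S^c$ into $S$, preserving signs. Move the weights counted in the cost symmetrically to the other entries. After an arbitrarily small change that makes the support exactly $S$, the instance lies in $\overline{\mathcal D}$. Its distance is arbitrarily close to the given cost. ∎

Consequently $\tau$ is continuous in $(W,v)$ and nondecreasing in $\lambda$, while $\tau/\lambda$ is nonincreasing in $\lambda$. We will often use the following count of unordered off-diagonal pairs.

**(Count)** A cost $K$ contains $|A||B|\ge k-1$ pairs. A cost $P$ contains $\binom{|A|}2+\binom{|B|}2\ge\max\{k-2,\,2k-6\}$ pairs, and at least $k-1$ pairs unless $2\le k\le4$.

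Let $\theta:=\operatorname{tr}W/n$ and $\omega:=1-\theta/(n-1)$ be the mean diagonal and off-diagonal weights. Averaging $K(\{i\},\{i\}^c)$, $K(\{i\},\{j\})$, $P(\{i\},\{j\})$ and $P(\{i\},\emptyset)$ gives

$$\tau\le\min\big\{n-1-\theta,\ \ \lambda(n-2)+\omega,\ \ \lambda(n-2)+\theta,\ \ \lambda(n-1)+\theta/2\big\}.\tag{2.2}$$

So $d\ge0$. At $\alpha^*$ we have $\lambda(n-4)+2=n-1$, and (Count) shows that $(J-I,\mathbf 1)$ has $d=0$.

The next two lemmas describe instances with small $d$. Define

$$r_i:=\sum_{j\ne i}w_{ij},\qquad e_i:=\sum_{j\ne i}(w_{ij}-\lambda v_j)_+,\qquad f_i:=\sum_{j\ne i}(\lambda v_j-w_{ij})_+,\qquad e:=\sum_ie_i.$$

Note that $r_i=K(\{i\},\{i\}^c)\ge\tau$.

**Lemma 2.2.** *Every instance satisfies:*

*(a) $\operatorname{tr}W+\frac{n-2}{n-1}e\le nd$;*

*(b) $f_i\le(\lambda n-\tau)_+$ and $\lambda v_i\le\lambda n-\tau+e_i/(n-1)$ for all $i$;*

*(c) $(n-1)\lambda v(S)\ge|S|\tau-e$ for all $S\subset[n]$.*

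*Proof.* Fix $i$ and let $B:=\{j\ne i:w_{ij}\le\lambda v_j\}$. If $B\neq\emptyset$, use the cost $K(\{i\},B)$ and put $t_i:=0$. Otherwise $f_i=0$. In that case use $K(\{i\},\{j\})$ with $j$ minimizing $w_{ij}-\lambda v_j$, and let $t_i\le e_i/(n-1)$ be this minimum. In both cases,

$$\tau-t_i\le\sum_{j\ne i}\min\{w_{ij},\lambda v_j\}=r_i-e_i=\lambda(n-v_i)-f_i .$$

This gives (b), and summing over $i$ gives (a). For (c), sum the inequality $\sum_{j\ne i}(w_{ji}-\lambda v_i)_+\ge\tau-(n-1)\lambda v_i$ over $i\in S$. ∎

**Lemma 2.3.** *Let $\alpha=\alpha^*$ and $Z:=nd$. Then $-Z\le\lambda(v_i-1)\le4Z$ for all $i$, every weight is at most $2+6Z$, and*

$$w_{ij}\ \ge\ 1-\frac Z2+\lambda(v_i+v_j-2)-\frac{9Z}{2(n-4)}\ \ge\ 1-7Z\qquad(i\ne j).$$

The proof is in Appendix A.

## 3 Criteria for the optimization landscape

### 3.1 Absence of spurious solutions

Given $u$, let $\Delta$ be the diagonal matrix with entries $\Delta_i:=\sum_jw_{ij}u_j^2$. Then

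$$\tfrac14\nabla g(u)=(\Delta-W\circ vv^T)u,\qquad \tfrac14\nabla^2g(u)=\Delta-W\circ vv^T+2\,W\circ uu^T .$$

When $v>0$ we also use $x_i:=u_i/v_i$ and $a_{ij}:=w_{ij}v_i^2v_j^2$. In these variables $g=\sum_{i,j}a_{ij}(x_ix_j-1)^2$, and stationarity reads

$$\sum_jw_{ij}v_j^2\,x_j(x_ix_j-1)=0\qquad(i\in[n]).\tag{3.1}$$

**Lemma 3.1.** *Suppose that $v>0$, that $w_{ij}>0$ for $i\neq j$, and that $u$ is an SSCP. Then neither $u$ nor $-u$ is entrywise positive, $\Delta\succ0$, and $W\circ vv^T\preceq3\Delta$. The matrix*

$$N:=\Delta^{-1/2}(W\circ vv^T)\Delta^{-1/2}$$

*has the eigenvalue $1$, and its spectral radius $\rho$ is an eigenvalue in $(1,3]$.*

*Proof.* Suppose $x>0$. Multiply (3.1) by $v_i^2x_i\log x_i$, sum over $i$ and symmetrize to get

$$\sum_{i,j}a_{ij}x_ix_j(x_ix_j-1)\log(x_ix_j)=0.$$

Each term is nonnegative. So $x_ix_j=1$ for all $i\ne j$, which forces $x=\mathbf 1$, a contradiction. The same applies to $-x$.

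Next, $q^T(\Delta-W\circ uu^T)q=\frac12\sum_{i,j}w_{ij}(u_iq_j-u_jq_i)^2\ge0$. The Hessian condition therefore gives $3\Delta-W\circ vv^T\succeq0$. This matrix has nonzero off-diagonal entries in each row, so its diagonal is positive, and $\Delta\succ0$.

By stationarity, $\Delta^{1/2}u$ is an eigenvector of $N$ for the eigenvalue $1$. The matrix $N$ is nonnegative and irreducible, and this eigenvector is not a multiple of a positive vector. The Perron–Frobenius theorem gives $\rho>1$. ∎

The next lemma extends the factor $3$ of the RIP theory by dropping the lower bound on the diagonal weights.

**Lemma 3.2.** *Suppose that $v>0$, all off-diagonal weights are at least $m>0$, and all weights are at most $M<3m$. Then there is no SSCP.*

**Remark 3.1.** Conjecture 1 of [10] predicts a spurious local minimum whenever the nonzero weights are bounded below and $u^*$ is close enough to some $\tilde u^*$ with $(C,\tilde u^*)\in\overline{\mathcal D}$. For $W=J-I$ one may take $\tilde u^*=(1,0,\dots,0)$. By Lemma 3.2, no positive $u^*$ gives an SSCP, so the conjecture fails.

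Our main criterion requires $W$ to be close to $J$ only on average. For constants $m,\gamma>0$ and $M\ge1$, consider the conditions

$$w_{ij}\ge m\quad(i\ne j),\tag{3.2}$$

$$\sum_j(w_{ij}-M)_+\,v_j^2\le(4-\gamma)\|v\|^2\quad(i\in[n]).\tag{3.3}$$

Condition (3.3) permits individual weights of order $n$.

**Lemma 3.3.** *Fix $m,\gamma,M,V$. Consider a sequence of instances with $n\to\infty$ that satisfy (3.2), (3.3), $0<v_i\le V$, and*

$$\sum_{i,j}|w_{ij}-1|=o(n^2),\qquad \max_i\sum_j(1-w_{ij})_+=o(n).\tag{3.4}$$

*Then only finitely many of them have an SSCP.*

Lemmas 3.2 and 3.3 are proved in Appendix B.

### 3.2 Existence of spurious solutions

The two conditions above correspond to two ways of creating a spurious local minimum. The first needs only two missing weights.

**Lemma 3.4.** *Every instance with $w_{11}=w_{12}=0$ is a limit of instances that have $v>0$ and a spurious local minimum.*

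*Proof.* After a small perturbation, $v>0$ and all weights other than $w_{11},w_{12},w_{21}$ are positive. Now set $a_{11}=\epsilon>0$. Renormalizing does not affect the landscape.

On $\{x_1>0\}$ use coordinates $x_1=1/y$, $x_2=s$ and $x_j=yz_j$ for $j\ge3$. Then $g=\epsilon(y^{-2}-1)^2+F(y,s,z)$, where

$$F=a_{22}(s^2-1)^2+2\sum_{j\ge3}\big[a_{1j}(z_j-1)^2+a_{2j}(ysz_j-1)^2\big]+\sum_{j,l\ge3}a_{jl}(y^2z_jz_l-1)^2 .$$

The function $F(0,\cdot,\cdot)$ has a strict local minimum at $(-1,\mathbf 1)$, with value $F_0$, say. Moreover, $\partial_yF(0,-1,\mathbf 1)=4\sum_{j\ge3}a_{2j}>0$. So for a small $\eta\in(0,1)$, the point $(0,-1,\mathbf 1)$ is the unique minimizer of $F$ on

$$Q:=\{0\le y\le\eta,\ \|(s,z)-(-1,\mathbf 1)\|\le\eta\}.$$

On the compact part of $Q$ where one of the two upper bounds is tight, $g\ge F\ge F_0+c$ with $c>0$ independent of $\epsilon$.

Since $g\to\infty$ as $y\to0$, it attains its minimum over $Q\cap\{y>0\}$. This minimum tends to $F_0$ as $\epsilon\to0$. For small $\epsilon$, a minimizer is therefore interior to $Q$. It is a local minimum with $x_1x_2<0$, so it is spurious. ∎

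The second way is a single heavy diagonal weight.

**Lemma 3.5.** *Let $q>4p>0$. Consider instances with $v>0$ and $n\to\infty$ such that $a_{11}/n\to q$, and such that $a_{1j}\to p$ and $a_{jl}\to1$ uniformly over distinct $j,l\ge2$. For large $n$ they have a spurious local minimum.*

*Proof.* Let $h(s):=q(s^2-1)^2+2p(s-1)^2$. Since $h'(s)=4(s-1)(qs^2+qs+p)$, the function $h$ has a strict local minimum $s_0<0$. Take a compact interval $U\subset(-\infty,0)$, with $s_0$ in its interior, on which $s_0$ is the only minimizer.

Write $x=(s,\mathbf 1+y)$ with $s\in U$ and $\|y\|\le1$. The off-diagonal part of $(\mathbf 1+y)(\mathbf 1+y)^T-J$ differs by $O(1)$ in Frobenius norm from $y\mathbf 1^T+\mathbf 1y^T$. The squared norm of the latter is at least $2(n-1)\|y\|^2$. Hence, uniformly on this set,

$$g/n\ge h(s)+2\|y\|^2-o(1).$$

At $(s,y)=(s_0,0)$ we have $g/n=h(s_0)+o(1)$. For large $n$ the minimum over the set is thus attained in its interior, where $x_1<0<x_2$. ∎

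## 4 Theoretical results for general instances

### 4.1 The optimal constant

**Theorem 4.1.** *The following statements hold.*

1. *For every $n\ge5$, no instance with $\mathbb D_{\alpha^*}\le\big(\frac14+\frac1{108n^2}\big)\frac n{\alpha^*}$ has an SSCP.*
2. *For every $n\ge7$, we have $\delta_n\le\frac14+\frac1{2(n+1)(n-2)}$.*
3. *As $n\to\infty$, we have $\delta_n=\frac14+\frac1{2n^2}+O(n^{-3})$.*

*Proof.* Let $\alpha=\alpha^*$ and $Z=nd$. By (2.1),

$$\frac{\alpha^*\mathbb D_{\alpha^*}}n=\frac{n-1}{4\tau}\ge\frac14+\frac Z{4n(n-1)}.\tag{4.1}$$

*Part 1.* The hypothesis gives $Z<1/27$. By Lemma 2.3, $v>0$, the off-diagonal weights are at least $1-7Z$, and all weights are at most $2+6Z<3(1-7Z)$. Lemma 3.2 applies.

*Part 2.* Take $v=\mathbf 1$ and, for distinct $j,l\ge3$,

$$w_{11}=w_{12}=w_{jj}=0,\qquad w_{22}=2,\qquad w_{1j}=w_{2j}=1+\frac1n,\qquad w_{jl}=y:=1-\frac4{n(n-3)}.$$

Every $r_i$ equals $r:=n-1-2/n$, so the instance is normalized. All off-diagonal weights are at most $\lambda$. Hence $K(\{i\},B)\ge r_i=r$.

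Every other cost is at least $\lambda(n-k)+y\max\{k-2,2k-6\}$. For $K$ with $|A|,|B|\ge2$, this holds because at least $2k-5$ of its pairs differ from $\{1,2\}$. For $P$ it follows from (Count), because whenever the pair $\{1,2\}$ occurs, so does the term $w_{22}/2=1$.

For $n\ge7$ we have $y\le\lambda\le2y$, so this lower bound is smallest at $k=4$. There it equals $n-1-\frac8{n(n-3)}\ge r$. Thus $\tau=r$. Lemma 3.4 and continuity give $\delta_n\le(n-1)/(4r)$, which is the claimed bound.

*Part 3.* By Part 2 and (4.1), it suffices to prove $Z\ge2-O(1/n)$ for every instance that has an SSCP $u$ and $Z\le2$. Let $n$ be large.

Lemma 2.2 gives $e=O(1)$, $f_i=O(1)$ and $v_i\ge1-O(1/n)$. As $\sum_iv_i=n$, it follows that $\|v-\mathbf 1\|_1=O(1)$. So each row of $R:=W-J$ has $\ell_1$-norm $O(1)$, and $R$ has operator norm $O(1)$. By Lemma 2.3, all weights are at most $14$ and

$$m:=\min_{i\ne j}w_{ij}\ge1-Z/2-O(1/n).$$

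It remains to show $m=O(1/n)$. We have $m\le1$, and we may assume $m>0$, so that Lemma 3.1 applies.

Let $|u_1|$ be the largest of the $|u_i|$, and put $z_i:=v_i/\sqrt{\Delta_i}$. Every $\Delta_i$ is at most $14\|u\|^2$. Testing $W\circ vv^T\preceq3\Delta$ on $\mathbf 1$ therefore gives $\|u\|^2=\Omega(n)$. For $j\ge2$ we also have $\Delta_j\ge m\|u\|^2/2$, so

$$z_j^2=\Omega\big(\|u\|^{-2}\big),\qquad z_j^2=O\big(m^{-1}\|u\|^{-2}\big).$$

The first column of $N$ has norm at most $3$, and $\sum_{j\ge2}w_{1j}^2\ge r_1^2/(n-1)=\Omega(n)$. Hence $z_1^2=O(\|u\|^2/n)$.

Write $N=zz^T+F$ with $F_{ij}:=z_iR_{ij}z_j$. Since $N$ has two eigenvalues that are at least $1$, the largest eigenvalue of $F$ is at least $1$. We bound the three parts of $F$.

- The block with indices $j,l\ge2$ has norm $O(1/(mn))$.
- The rest of the first row satisfies $\sum_{j\ge2}F_{1j}^2=O(1/(mn))$.
- We have $F_{11}\le w_{11}v_1^2/\Delta_1=O(1/(mn))$. Here we use $\Delta_1\ge w_{11}u_1^2$ if $u_1^2>\|u\|^2/2$, and $\Delta_1\ge m\|u\|^2/2$ otherwise.

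Thus $1\le O\big((mn)^{-1}+(mn)^{-1/2}\big)$, that is, $mn=O(1)$. ∎

### 4.2 A dimension-free guarantee

The gap $\delta_n-1/4$ tends to zero. The next theorem restores a gap of constant size by excluding the two constructions of Section 3.2.

**Theorem 4.2.** *For all $m,\gamma>0$ and $M,\mu\ge1$ there is $\delta=\delta(m,\gamma,M,\mu)>1/4$ with the following property. Let $n\ge5$ and $\alpha\in[\alpha^*,1]$. If $u^*$ is $\mu$-incoherent with no zero entry, (3.2) and (3.3) hold, and*

$$\mathbb D_\alpha(C,u^*)\le\delta n/\alpha,$$

*then the instance has no SSCP.*

*The statement becomes false if (3.2) is omitted, or if $4-\gamma$ in (3.3) is replaced by any number $q>4$.*

*Proof.* Since $\tau$ is nondecreasing in $\lambda$, we have $\alpha^*\mathbb D_{\alpha^*}\le\alpha\mathbb D_\alpha$. So we may take $\alpha=\alpha^*$.

If no $\delta$ works, there is a sequence of instances with SSCPs that satisfy the other hypotheses and have $\alpha^*\mathbb D_{\alpha^*}/n\to1/4$. By Theorem 4.1, $n\to\infty$ along this sequence. By (4.1), $d=o(n)$. Incoherence gives $\|v\|_\infty^2\le\mu\|v\|_\infty\|v\|_1/n$, so $v_i\le\mu$.

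Lemma 2.2 gives $\operatorname{tr}W+e=o(n^2)$ and $\max_if_i=o(n)$. Hence $\sum_{i\ne j}|w_{ij}-\lambda v_j|=o(n^2)$. By the symmetry of $W$,

$$n\|v-\mathbf 1\|_1\le\sum_{i,j}|v_i-v_j|=o(n^2).$$

Since $\lambda\to1$, we get $\|\lambda v-\mathbf 1\|_1=o(n)$, and the first condition in (3.4) follows. The second follows from $\sum_j(1-w_{ij})_+\le1+f_i+\|\lambda v-\mathbf 1\|_1$. This contradicts Lemma 3.3.

The instances obtained in Part 2 of Theorem 4.1 can be taken $2$-incoherent with all weights below $3$. So (3.2) cannot be omitted.

Finally, for $q>4$ take $v=\mathbf 1$ and $W=\big(1-\frac q{n-1}\big)(J-I)+qnE_{11}$. Then $\tau\ge n-1-q$, condition (3.2) holds with $m=1/2$ for large $n$, and the left side of (3.3) is at most $q\|v\|^2$. Lemma 3.5 gives a spurious local minimum. ∎

An RIP constant $\vartheta<1$ bounds the ratio of any two weights by $(1+\vartheta)/(1-\vartheta)$. Then (3.2) and (3.3) hold with constants depending only on $\vartheta$. For the ground truths in Theorem 4.2, the metric thus gives a dimension-free guarantee at every fixed RIP constant below $1$.

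Section 4 of [10] asks whether, for $1-\alpha=\Omega(1/n)$, some absolute $\delta>0$ makes $\mathbb D_\alpha\le\delta\mu n/\alpha$ sufficient for the absence of SSCPs. The answer is negative.

**Corollary 4.1.** *Let $\delta>0$, and let $\alpha=\alpha_n\in(0,1)$ satisfy $1-\alpha=\Omega(1/n)$. For all large $n$, some instance with a spurious local minimum has $\mathbb D_\alpha\le\delta\mu n/\alpha$, where $\mu$ is the least incoherence parameter of $u^*$.*

*Proof.* We have $\lambda\ge\lambda_0$ for a constant $\lambda_0\in(0,1]$. Fix $V\ge1$ with $V^2>1/(4\delta\lambda_0)$. Take $v\propto(V,1,\dots,1)$ and $W\propto J+I+5nE_{11}$. Both normalizing factors tend to $1$, and $\mu\to V^2$.

Every cost is at least $(1-o(1))[\lambda_0(n-k)+k-1]$, so $\mathbb D_\alpha\le(1+o(1))n/(4\alpha\lambda_0)$. Lemma 3.5 applies with $p=V^2$ and $q=5V^4$. ∎

### 4.3 The threshold for every parameter

**Theorem 4.3.** *Let $b:=n(\lambda-1)$, with $\lambda$ as in (2.1). As $n\to\infty$, uniformly in $\alpha\in(0,1]$,*

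$$\frac{\mathbb D_\alpha^{sp}}{\mathbb D_\alpha^{min}}=1+\frac{\psi(b)+o(1)}n,\qquad \psi(b):=\Big(\min\Big\{\frac{1-b}6,\ \frac{2+b}3\Big\}\Big)_+ .$$

The proof is in Appendix C. The function $\psi$ vanishes outside $(-2,1)$. Its unique maximum is $\psi(-1)=1/3$, and $b=-1$ is exactly $\alpha=\alpha^\diamond$. This gives the asymptotically sharp form of [10, Theorem 4.2]. It also shows that $\alpha^\diamond$ is the asymptotically best parameter, if parameters are compared by the relative range of complexities that they certify.

## 5 Conclusions

We determined the optimal constant in the small-complexity guarantee of [10] up to $O(n^{-3})$, and the corresponding threshold for every $\alpha$ to first order. The metric alone certifies a shrinking range of complexities, because changing a few weights costs little in $\ell_1$-distance and can create a spurious local minimum. Under the conditions of Theorem 4.2, the certified range has constant relative size. That theorem does not give an explicit $\delta$. Finding one, and treating the asymmetric and higher-rank problems, remain open.

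## References

1. S. Fattahi, S. Sojoudi. Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis. *J. Mach. Learn. Res.* 21 (2020).
2. R. Ge, J. D. Lee, T. Ma. Matrix completion has no spurious local minimum. *NeurIPS* (2016).
3. N. Gillis, F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.* 32 (2011).
4. Y. Ma, A. Olshevsky, V. Saligrama, C. Szepesvári. Gradient descent for sparse rank-one matrix completion for crowd-sourced aggregation of sparsely interacting workers. arXiv:1904.11608.
5. A. D. McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146.
6. A. D. McRae, R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.
7. J. Renegar. Linear programming, complexity theory and elementary functional analysis. *Math. Program.* 70 (1995).
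8. B. Yalcin, H. Zhang, J. Lavaei, S. Sojoudi. Factorization approach for low-complexity matrix completion problems: exponential number of spurious solutions and failure of gradient methods. arXiv:2110.10279.
9. R. Y. Zhang, S. Sojoudi, J. Lavaei. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. *J. Mach. Learn. Res.* 20 (2019).
10. H. Zhang, B. Yalcin, J. Lavaei, S. Sojoudi. A new complexity metric for nonconvex rank-one generalized matrix completion. *Math. Program.* (2024), 227–268. Numbering follows arXiv:2204.02364.
11. E. Hopf. An inequality for positive linear integral operators. *J. Math. Mech.* 12 (1963).

## Appendix A. Proof of Lemma 2.3

Put $y_i:=v_i-1$ and, for $i\ne j$,

$$\zeta_{ij}:=w_{ij}-1-\lambda(y_i+y_j)+\tfrac12(w_{ii}+w_{jj}+d).$$

Since $\lambda(n-4)=n-3$, the inequality $P(\{i,j\},\{h,l\})\ge\tau$ says that

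$$\zeta_{ij}+\zeta_{hl}\ge0\quad\text{for distinct }i,j,h,l.\tag{A.1}$$

Let $T:=\sum_{i<j}\zeta_{ij}$ and $T_i:=\sum_{j\ne i}\zeta_{ij}$. Lemma 2.2(a) gives $\operatorname{tr}W\le Z$ and $e\le4Z/3$. Hence

$$0\le T=\frac{n-2}2\operatorname{tr}W+\frac{n-1}4Z\le\frac{3n-5}4Z\le(n-2)Z.$$

Averaging (A.1) over quadruples that avoid a given index $i$ gives $T_i\le T$. Averaging over $j,h,l$ with $i$ fixed gives $T_i/(n-1)+(T-T_i)/\binom{n-1}2\ge0$. Thus

$$-\frac{2T}{n-4}\le T_i\le T.\tag{A.2}$$

By the definition of $T_i$, we have $\lambda(n-2)y_i=X_i-T_i$, where

$$X_i:=r_i-(n-1)+\tfrac12\big[(n-2)w_{ii}+\operatorname{tr}W+(n-1)d\big].$$

All $r_j$ are at least $\tau$, and their sum is at most $n(n-1)$. So $-d\le r_i-(n-1)\le Z$, and $0\le X_i\le(n+2)Z/2$. With (A.2), this yields

$$-Z\le\lambda y_i\le\frac{(n+2)Z}{2(n-2)}+\frac{2Z}{n-4}\le4Z.$$

As $\lambda\le2$, we obtain $w_{ij}\le\lambda v_j+e\le2+6Z$ for $i\neq j$. The diagonal weights are at most $Z$.

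Finally, sum (A.1) over $\{h,l\}$ with $i,j$ fixed, and use (A.2):

$$\Big[\binom{n-2}2+1\Big]\zeta_{ij}\ge T_i+T_j-T\ge-\frac{nT}{n-4}.$$

Since $n(3n-5)\le8(n^2-5n+8)$, this gives $\zeta_{ij}\ge-4Z/(n-4)$. Substitute the definition of $\zeta_{ij}$ and use $w_{ii}+w_{jj}\le Z$ and $d\le Z/(n-4)$. This proves the first lower bound on $w_{ij}$. The second follows from $\lambda y_i\ge-Z$ and $n\ge5$. ∎

## Appendix B. Proofs in Section 3

### B.1 Proof of Lemma 3.2

Let $\kappa:=(M-m)/(M+m)<1/2$, so that $(1-\kappa)M=(1+\kappa)m$. For orthogonal vectors $c,q$,

$$\begin{aligned}4q^T\big[W\circ cc^T-\kappa\operatorname{Diag}(W(c\circ c))\big]q&=\sum_{i,j}w_{ij}\big[(1-\kappa)(c_iq_j+c_jq_i)^2-(1+\kappa)(c_iq_j-c_jq_i)^2\big]\\&\le2\big[(1-\kappa)M-(1+\kappa)m\big]\|c\|^2\|q\|^2=0.\end{aligned}\tag{B.1}$$

No lower bound on $w_{ii}$ is needed, because the second square vanishes for $i=j$. So for every $c$, the matrix on the left has at most one positive eigenvalue.

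Suppose that $u$ is an SSCP. By Lemma 3.1 there is $\phi>0$ with $(W\circ vv^T)\phi=\rho\Delta\phi$ and $\rho>1$. As $\rho\ne1$, we have $\phi^T\Delta u=0$.

First take $c_i=\sqrt{v_i\phi_i}$. Congruence by $\operatorname{Diag}(v_i/c_i)$ turns the matrix in (B.1) into $W\circ vv^T-\kappa\rho\Delta$. So at most one eigenvalue of $N$ exceeds $\kappa\rho$. Both $\rho$ and $1$ are eigenvalues, whence $1\le\kappa\rho$.

Next take $c=u$. At most one eigenvalue of $\Delta^{-1/2}(W\circ uu^T)\Delta^{-1/2}$ exceeds $\kappa$, and $\Delta^{1/2}u$ is an eigenvector for the eigenvalue $1$. Therefore $\phi^T(W\circ uu^T)\phi\le\kappa\,\phi^T\Delta\phi$. The Hessian condition along $\phi$ now gives $\rho\le1+2\kappa$.

Together these give $1\le\kappa(1+2\kappa)<1$, a contradiction. ∎

### B.2 Proof of Lemma 3.3

Suppose, after passing to a subsequence, that each instance has an SSCP $u$. Put $p_j:=v_j^2$, so that $n\le\sum_jp_j=\|v\|^2\le Vn$. By (3.3),

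$$G_i:=\sum_jw_{ij}p_j\le(M+4)\|v\|^2=O(n).$$

*Step I: a priori bounds.* Testing $W\circ vv^T\preceq3\Delta$ on $v$ gives

$$3\sum_jG_ju_j^2\ge\sum_{i,j}w_{ij}p_ip_j\ge m\|v\|^2(\|v\|^2-V^2).$$

Hence $\|u\|^2=\Omega(n)$. Equation (3.1) reads $x_i\Delta_i=\sum_jw_{ij}p_jx_j$, so the Cauchy–Schwarz inequality gives $x_i^2\Delta_i\le G_i$. By (3.2),

$$x_i^2(\|u\|^2-u_i^2)=O(n).\tag{B.2}$$

In particular, $x_i=O(1)$ whenever $u_i^2\le\|u\|^2/2$.

*Step II: no coordinate dominates.* Suppose that $u_1^2>\|u\|^2/2$ along a subsequence, after relabeling. Then $u_1^2=\Omega(n)$, $|x_1|=\Omega(\sqrt n)$, and $x_j=O(1)$ for $j\ge2$. In this step, all sums run over indices at least $2$.

Put $z_j:=x_1x_j$ and $\sigma:=\sum_jp_jz_j$. By (B.2), $\sum_jp_jz_j^2=O(n)$. So for every $T\ge1$,

$$\sum_jp_j|z_j|=O(n),\qquad\sum_{j:|z_j|>T}p_j|z_j|=O(n/T).\tag{B.3}$$

Multiply (3.1) by $x_1$. For $i=1$ we use $x_1^2\ge1$ to drop the diagonal term, and obtain

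$$\sum_jw_{1j}p_jz_j(z_j-1)\le0.\tag{B.4}$$

For $i=j\ge2$ we obtain

$$w_{1j}u_1^2(z_j-1)=\sigma+h_j,\qquad h_j:=\sum_lp_lz_l\,(w_{jl}-1-w_{jl}x_jx_l).\tag{B.5}$$

We claim that $\sum_jp_j|h_j|=o(n^2)$. Indeed,

$$\sum_jp_j|h_j|\le\sum_lp_l|z_l|\sum_jp_j\big(|w_{jl}-1|+w_{jl}|x_jx_l|\big).$$

Each inner sum is $O(n)$, so by (B.3) the indices with $|z_l|>T$ contribute $O(n^2/T)$. The other indices have $|x_l|=O(T/\sqrt n)$. By (3.4), they contribute $T\cdot o(n^2)+O(T^2n^{3/2})$. Letting $n\to\infty$ and then $T\to\infty$ proves the claim.

Since $w_{1j}u_1^2=\Omega(n)$, equation (B.5) now gives

$$n-V^2-|\sigma|\le\sum_jp_j|z_j-1|=O(|\sigma|)+o(n).$$

Thus $|\sigma|=\Omega(n)$.

On the other hand, let $\bar z_j$ be the projection of $z_j$ onto $[-T,T]$. Since $T\ge1$, we have $z_j(z_j-1)\ge\bar z_j(z_j-1)$. Multiply (B.4) by $u_1^2$ and use (B.5) and (B.3) to get

$$0\ge\sum_jp_j\bar z_j(\sigma+h_j)\ge\sigma^2-O(n^2/T)-T\cdot o(n^2).$$

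As $T$ is arbitrary, $\sigma=o(n)$, a contradiction. Hence, for large $n$, no coordinate dominates, and all $x_i$ and $u_i$ are $O(1)$.

*Step III: $u$ is close to $\pm v$.* The gradient is orthogonal to $u$ and to $v$. All entries of these vectors are bounded, so by (3.4) we may replace $W$ by $J$ in both identities at a cost of $o(n^2)$. With $s:=u^Tv$, this gives

$$\|u\|^4-s^2=o(n^2),\qquad s\,(\|u\|^2-\|v\|^2)=o(n^2).$$

Replace $u$ by $-u$ if necessary, so that $s\ge0$. Since $\|u\|^2=\Omega(n)$, we get $s=\|u\|^2+o(n)$ and then $\|u\|^2=\|v\|^2+o(n)$. Hence $\|u-v\|^2=o(n)$, and so $\|u-v\|_1=o(n)$.

*Step IV: every sign is correct.* By Lemma 3.1, the smallest coordinate of $x$ is $x_i=-y$ for some $y\ge0$. Equation (3.1) gives

$$\sum_jw_{ij}p_j\,x_j(1+yx_j)=0.\tag{B.6}$$

Split $w_{ij}=\min\{w_{ij},M\}+(w_{ij}-M)_+$. By Step III and the second condition in (3.4), the first part contributes

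$$\sum_j\min\{w_{ij},M\}(v_ju_j+yu_j^2)\ge(1+y)\|v\|^2-o(n).$$

For the second part, we use $x_j(1+yx_j)\ge-(1+y)/4$. This is clear for $x_j\ge0$. For $x_j=-t$ with $0\le t\le y$, it follows from

$$t(1-yt)\le t(1-t)(1+t)\le(1+y)/4 .$$

By (3.3), the second part contributes at least $-(1+y)(1-\gamma/4)\|v\|^2$. So the left side of (B.6) is at least $\gamma n/4-o(n)>0$, a contradiction. ∎

## Appendix C. Proof of Theorem 4.3

Let $\tau^{max}$ be the maximum of $\tau$, and let $\tau^{sp}$ be its supremum over instances with an SSCP. The ratio in the theorem equals $\tau^{max}/\tau^{sp}\ge1$. It suffices to prove the estimate along an arbitrary sequence $\alpha_n$. After passing to a subsequence, one of the following five cases holds throughout.

**Case I: $-2\le b\le1$.** Put $\beta:=(1-b)/3\in[0,1]$ and $d_0:=\max\{(1-b)/2,\,-b\}$. Then $\psi(b)=2\beta-d_0$. So it is enough to show that

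$$\tau^{max}=n-1-d_0+O(1/n),\qquad\tau^{sp}=n-1-2\beta+o(1).$$

*Step I: the value of $\tau^{max}$.* The upper bound follows from the second term of (2.2) and from the mean of its first and third terms.

For the lower bound, take $v=\mathbf 1$, all diagonal weights equal to $\theta=\min\{(1-b)/2,1\}$, and all other weights equal to $\omega$. A cost with at least $k-1$ pairs is at least $(n-1)\min\{\lambda,\omega\}$. By (Count), every other cost has $2\le k\le4$ and is at least $\lambda(n-k)+\omega(k-2)+\theta$. Both bounds equal $n-1-d_0+O(1/n)$.

*Step II: the lower bound on $\tau^{sp}$.* Let $v^0:=(1-\beta,1,\dots,1)$ and, for distinct $j,l\ge3$,

$$w^0_{11}=w^0_{12}=0,\qquad w^0_{22}=4,\qquad w^0_{jj}=\beta,\qquad w^0_{1j}=w^0_{2j}=1+\frac2n,\qquad w^0_{jl}=1.$$

After normalization, $W=aW^0$ and $\lambda v=\ell v^0$, where

$$a=1-\frac\beta n+O(n^{-2}),\qquad \ell=1+\frac{1-2\beta}n+O(n^{-2}).$$

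For large $n$ we have $a-O(n^{-2})\le\ell\le a(1+2/n)$.

If the weights in a cost contribute at least $a(k-1)$, then the cost is at least $a(n-1-\beta)-O(1/n)$. This covers every $K$ that does not contain the pair $\{1,2\}$, and every $K$ with $|A|,|B|\ge2$. It also covers every $P$ with $2\in S$, because of $w_{22}^0$, and every other $P$ with at least $k-1$ pairs. Two kinds of costs remain.

- A cost $K$ that contains the pair $\{1,2\}$ and has a singleton side equals $\ell(n-k)+a(1+2/n)(k-2)\ge\ell(n-2)$.
- A cost $P$ with $2\notin S$ and $2\le k\le4$ is at least $\ell(n-k)+a(k-2)$ if $1\in S$. Otherwise it is at least $\ell(n-k-\beta)+a(k-2+\beta)$.

All these bounds equal $n-1-2\beta+O(1/n)$. By Lemma 3.4,

$$\tau^{sp}\ge n-1-2\beta-O(1/n).\tag{C.1}$$

*Step III: the upper bound on $\tau^{sp}$.* Fix $\eta>0$ and consider an instance with $d\le2\beta-\eta$. We check the hypotheses of Theorem 4.2. Note that $\lambda n-\tau=1+b+d$.

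Lemma 2.2 gives $e=O(n)$ and $v_i=O(1)$. Averaging $P(\{j\},\{l\})\ge\tau$ over pairs that avoid $i$ gives $\operatorname{tr}W-w_{ii}\ge n(1-b-d)-O(1)$. By Lemma 2.2(a),

$$e+w_{ii}\le n\xi+O(1),\qquad \xi:=2d+b-1\le1-2\eta.\tag{C.2}$$

Now use Lemma 2.2(b), Lemma 2.2(c) with $|S|=1,2$, and $K(\{i\},\{j\})\ge\tau$. Up to errors $O(1/n)$, they give

$$\begin{aligned}\lambda v_i&\le1+b+d+\xi=2b+3d\le2-3\eta,\\ \lambda v_i&\ge1-\xi\ge2\eta,\\ w_{ij}&\ge\lambda(v_i+v_j)-(1+b+d)\ge2-2b-3d\ge3\eta\qquad(i\neq j).\end{aligned}$$

So for large $n$ we have $0<v_i\le2$, $\lambda v_i\le2$, and $w_{ij}\ge\eta$ for $i\ne j$. In particular, $v$ is $4$-incoherent. By (C.2),

$$\sum_j(w_{ij}-2)_+v_j^2\le4(e_i+w_{ii})\le(4-\eta)\|v\|^2 .$$

Finally, $\alpha\ge\alpha^*$ because $b\le1$, and $\alpha\mathbb D_\alpha/n=1/4+O(1/n)$. Theorem 4.2 excludes SSCPs once $n$ is large in terms of $\eta$. Hence $\tau^{sp}\le n-1-2\beta+o(1)$.

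In the remaining cases $\psi(b)=0$, so only an upper bound on the ratio is needed.

**Case II: $b\ge1$.** By (C.1) at $b=1$ and monotonicity in $\lambda$, we have $\tau^{sp}\ge n-1-O(1/n)$. Since $\tau^{max}\le n-1$, the ratio is $1+O(n^{-2})$.

**Case III: $-8\le b\le-2$.** As $\tau/\lambda$ is nonincreasing in $\lambda$, inequality (C.1) at $b=-2$ gives

$$\tau^{sp}\ge\frac{n+b}{n-2}\big(n-3-O(1/n)\big)=n-1+b-O(1/n).$$

By (2.2), $\tau^{max}\le\lambda(n-2)+1=n-1+b+O(1/n)$. The ratio is again $1+O(n^{-2})$.

**Case IV: $b\le-8$ and $n\lambda\to\infty$.** Take $v=\mathbf 1$ and $W=\omega(J-I)+2I+5nE_{11}$, where $\omega=1-7/(n-1)$. For $n\ge8$ we have $\omega\ge\lambda$. Each $K$ is at least $\lambda(n-k)+\omega(k-1)$ with $k\ge2$, and each $P$ is at least $\lambda(n-k)+k$. So

$$\tau\ge\lambda(n-2)+\omega\ge\tau^{max}-\frac7{n-1}.$$

Lemma 3.5 gives a spurious local minimum. The ratio is therefore $1+O(1/(n^2\lambda))=1+o(1/n)$.

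**Case V: $n\lambda$ is bounded.** Put $c:=(n-1-2\lambda n)/(n+1)$, which tends to $1$. Combining the second and fourth terms of (2.2) with weights $n-1$ and $2$ gives $\tau^{max}\le\lambda n+c$.

Fix $V\ge1$, take the normalized vector $v\propto(V,1,\dots,1)$, and define

$$w^1_{ij}:=c+\lambda(v_i+v_j)\quad(i\ne j),\qquad w^1_{ii}:=2(c+\lambda v_i).$$

These weights sum to $n(n-1)$. In every cost they contribute at least $c+\lambda v(S)$, so $\tau(W^1,v)\ge\lambda n+c$.

Now let $W:=(1-s)W^1+s\,n(n-1)E_{11}$ with $s:=5/(V^2n)$. Then $\tau(W,v)\ge(1-s)\tau^{max}$, and Lemma 3.5 applies with $p=V^2$ and $q=5V^2$. Hence

$$\limsup_{n\to\infty}\ n\Big(\frac{\tau^{max}}{\tau^{sp}}-1\Big)\le\frac5{V^2}.$$

Letting $V\to\infty$ shows that the ratio is $1+o(1/n)$. ∎
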